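# More Context Must Sometimes Hurt: Monotone In-context Prediction Ends at Three *Hidden* States

Claude

*Autonomous unpublished manuscript*

## Abstract

On sequences from Hidden Markov Models (HMMs), the accuracy of large language models (LLMs) has been reported to rise almost monotonically with context length, while classical baselines dip. We ask whether any predictor can learn HMMs without dips. For i.i.d. data, every classifier can be made monotone. For HMMs, we show that a monotone and consistent predictor exists exactly when there are at most two hidden states. A predictor that is monotone on three-state HMMs cannot learn even a biased coin. On the positive side, every predictor can be made monotone on all reversible HMMs, of every size, at a cost of $O(\sqrt{\log t/t})$ in accuracy. We also locate an entropy threshold for monotone learning. Finally, for learners converging at rate $t^{-\beta}$ with $\beta<1/2$, we show that the unavoidable dips have size $\exp(-t^{1-2\beta+o(1)})$.

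## 1 Introduction

A learning curve is often the first evidence that a sequence has structure. An observer who knows the source never suffers from seeing more of its past, and one might hope for the same from a good learner.

Dai et al. [1] measure such curves for pre-trained LLMs on HMM sequences. They find that LLM accuracy nearly always increases with context, whereas Baum–Welch and bigram predictors behave less regularly. They also note that LLM curves can fluctuate at high entropy, and they propose steady improvement as a diagnostic for scientific data. This raises a question: *can an in-context learner be monotone on all HMMs of a given size, and which properties of the HMM decide this?*

The i.i.d. theory suggests a positive answer, since Bousquet et al. [2] make any classifier monotone at little cost. With hidden states the answer changes. This paper makes three contributions:

1. We prove that **three hidden states rule out monotone learning**. This holds with arbitrarily fast mixing, and also with arbitrarily low transition entropy. More generally, a predictor that is monotone on $(2m+1)$-state HMMs has a flat learning curve on every $m$-state HMM (Section 2).
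2. We identify the roles of **reversibility and entropy**. The guarantee of [2] extends to all reversible HMMs, with no mixing assumption. For general HMMs with $L$ symbols, the threshold lies at total entropy $\log L$ (Sections 3.1 and 3.2).
3. We determine the **exponent of the trade-off** between the speed of learning and the size of the dips (Section 3.3).

## 2 Monotone Prediction and Its Limit

### 2.1 HMM Background

Fix an alphabet $[L]$ with $L\ge2$. An $M$-state HMM has a transition matrix $\mathbf A=(a_{ij})$ and an emission matrix $\mathbf B=(b_{io})$. Its hidden states are $X_t$ and its observations are $O_t$. The chain always starts from a stationary distribution $\mu$, so that the task does not change with time. States of zero mass are allowed, so $M$-state HMMs include smaller ones. One-state HMMs are the i.i.d. sources, and $U$ denotes the uniform i.i.d. source.

As in [1], the mixing rate is the second eigenvalue $\lambda_2$ of $\mathbf A$, and the entropies are
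$$H(\mathbf A)=-\sum_{i,j}\mu_ia_{ij}\log a_{ij},\qquad H(\mathbf B)=-\sum_{i,o}\mu_ib_{io}\log b_{io}.$$
Logarithms are natural. The HMM is *reversible* if $\mu_ia_{ij}=\mu_ja_{ji}$ for all $i,j$. Every two-state HMM is reversible.

### 2.2 Prediction Setup

**Rules.** A *rule of window $t$* maps a context in $[L]^t$ to a distribution from which it draws its guess. This covers both greedy and sampled LLM decoding. On a stationary source $P$, its accuracy and its advantage are
$$\operatorname{Acc}(f,P)=\mathbb E_Pf(O_{t+1}\mid O_{1:t}),\qquad \operatorname{adv}(f,P)=\operatorname{Acc}(f,P)-1/L.$$
Given a longer context, the rule reads the last $t$ symbols, and its accuracy is unchanged. The uniform guess $u$ has zero advantage on every source. Every rule has zero advantage on $U$.

**Predictors.** A *predictor* $F=(F_t)_{t\ge0}$ has one rule for each window. Let $\operatorname{Acc}^*(P)$ be the supremum of accuracy over all rules. This Bayes benchmark is at least as high as the Viterbi benchmark of [1]. Define
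$$\varepsilon_t(F,P)=\operatorname{Acc}^*(P)-\operatorname{Acc}(F_t,P),\qquad \operatorname{dip}_t(F,P)=\operatorname{Acc}(F_t,P)-\operatorname{Acc}(F_{t+1},P).$$
On a class of sources, $F$ is *consistent* if $\varepsilon_t\to0$ for each member. It is *monotone* if $\operatorname{dip}_t\le0$ for each member and each $t$.

Consistency alone is always attainable. It follows from [3] that for each $M$ some predictor $h^{(M)}$ satisfies
$$\varepsilon_t(h^{(M)},P)\le C\sqrt{M(M+L)\log t/t}\qquad(t\ge2)\tag{1}$$
on all $M$-state HMMs, with $C$ absolute (Appendix A).

### 2.3 Three Hidden States Force Dips

**Theorem 1.** *Let $f,f'$ be rules of any windows, and let $m\ge1$. If $\operatorname{Acc}(f',P)\ge\operatorname{Acc}(f,P)$ for every $(2m+1)$-state HMM $P$, then $\operatorname{Acc}(f',Q)=\operatorname{Acc}(f,Q)$ for every $m$-state HMM $Q$.*

*For $m=1$, it suffices to assume the inequality on any one of the following classes of three-state HMMs, where $\rho>0$ is arbitrary:*

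- *(a) $\mu$ is uniform, and all entries of $\mathbf A$ and $\mathbf B$ are within $\rho$ of $1/3$ and $1/L$ respectively;*
- *(b) $H(\mathbf A)\le\rho$;*
- *(c) $\lambda_2$ is within $\rho$ of a prescribed value in $[0,1)$.*

So if one extra token changes an LLM's accuracy on some biased coin, the same increase in context lowers its accuracy on some three-state HMM. Taking $f=u$ shows that a rule which beats chance on one coin is worse than chance on some three-state HMM.

**Corollary 1.** *A predictor that is consistent on i.i.d. sources has, for infinitely many $t$, a positive dip on some three-state HMM. The HMM can be taken from any one of the classes (a)–(c).*

*Proof.* Otherwise, by Theorem 1, the accuracy on each i.i.d. law $q$ is constant from some common $t_0$ onward. Consistency gives $\operatorname{Acc}(F_{t_0},q)=\max_oq(o)$. The left side is a polynomial in $q$ and the right side is not. ∎

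A positive dip survives small perturbations of positive parameters. For $L\ge3$, the examples can therefore be chosen with positive, full-rank $\mathbf A$ and $\mathbf B$, as in the spectral analysis of [1].

## 3 Impact of HMM Properties on Monotonicity

### 3.1 Reversibility

The chains in class (a) are arbitrarily close to a reversible chain. Exact reversibility nevertheless removes the obstruction.

**Theorem 2.** *For any predictors $h^{(1)},h^{(2)},\dots$, there is a predictor $F$ that is monotone on all reversible HMMs, with any number of states, and satisfies*
$$\operatorname{Acc}(F_t,P)\ge\max_{j,s\le t/4}\operatorname{Acc}(h^{(j)}_s,P)-C_L\sqrt{\log t/t}$$
*for every stationary source $P$ and every $t\ge4$.*

For fixed $L$, this cost has the same order as in the i.i.d. theorem of [2]. It does not depend on $M$ or on $\lambda_2$. With the predictors of (1) as input, $F$ has gap $O_{M,L}(\sqrt{\log t/t})$ on all $M$-state HMMs, for every $M$ at once. Together with Corollary 1, this settles the role of the number of states.

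**Corollary 2.** *A predictor that is monotone and consistent on all $M$-state HMMs exists if and only if $M\le2$.*

### 3.2 Entropy

**Theorem 3.** *Fix $M\ge3$, and consider the $M$-state HMMs with $H(\mathbf A)+H(\mathbf B)\le H_*$. A predictor that is monotone and consistent on this class exists if $H_*<\log L$. None exists if $H_*>\log L$.*

Dai et al. plot the normalized entropy $(H(\mathbf A)+H(\mathbf B))/(\log M+\log L)$. When $M=L\ge3$, the threshold on that scale is $1/2$.

### 3.3 How Large Must the Dips Be?

**Theorem 4.** *Let $0<\beta\le1/2$.*

*(a) Suppose $\varepsilon_t(F,Q)\le Kt^{-\beta}$ for all i.i.d. sources $Q$ and all $t\ge1$. Then for infinitely many $t$ there is a three-state HMM $P$ with*
$$\operatorname{dip}_t(F,P)\ge\exp(-C\,t^{1-2\beta}\log t),\qquad C=C(K,L,\beta).$$

*(b) If $\beta<1/2$, there is a predictor whose gap is $O_{M,L,\beta}(t^{-\beta})$ on all $M$-state HMMs, for every $M$, and which satisfies*
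$$\operatorname{dip}_t(F,P)\le2\exp(-t^{1-2\beta}/4)$$
*on every stationary source. It has only finitely many positive dips on each fixed HMM.*

Slower learning therefore buys much smaller dips. At the parametric rate $\beta=1/2$, dips of polynomial size $t^{-C}$ are unavoidable. Part (b) also shows that the HMM in Corollary 1 must be allowed to depend on $t$.

## 4 Guidelines for Practitioners: How to read an in-context learning curve?

**Guideline 1:** *A dip alone does not show that a learner is defective.* Every consistent learner has dips, even on small, fast-mixing HMMs. The dips we force occur near pure noise and can be far below the sampling error of an experiment. We do not claim that they explain the visible fluctuations in [1].

**Guideline 2:** *A smooth curve can be engineered.* The constructions behind Theorems 2 and 4(b) accept any base predictor, including Baum–Welch. Comparisons between learners should therefore report the speed of convergence along with its regularity.

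## 5 Related Works

**Monotone learning.** Devroye, Györfi and Lugosi [4, Problem 6.16] conjectured that no universally consistent classifier is monotone. Pestov [5] disproved this. Bousquet et al. [2], the closest work to ours, gave a general conversion for i.i.d. data. We borrow their use of growing blocks and of a vanishing amount of uniform guessing. Mhammedi [6] obtains a weaker form of monotonicity and allows dependent data, but assumes that the conditional expected loss of a hypothesis does not depend on the past. Next-symbol prediction in HMMs violates that assumption. Corollary 2 shows that the sequential analogue of the conjecture is true from three hidden states onward.

**No free lunch and safe prediction.** Averaged over all sequences, every predictor is at chance [7]. That argument needs a class rich enough to express the uniform law as a suitable mixture, and it gives no fixed bound on the number of states. Theorem 1 uses three states at every context length.

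Even-Dar et al. [8] and Kapralov and Panigrahy [9] show how to compete with experts while losing almost nothing to a baseline on arbitrary sequences. Lemma 2 below is the D-Prod method of [8], and Theorem 4(b) is an application of it. The new ingredients are the small-state construction (Lemma 1), its quantitative form (Lemma 4), and a likelihood inequality that removes the remaining loss exactly on reversible HMMs (Lemma 3).

**Predicting HMMs.** Sharan et al. [10] and Han, Jiang and Wu [3] bound prediction risk without mixing assumptions. We use their bounds and the online-to-batch averaging of [3]. These bounds control the height of a learning curve but not its shape.

## 6 Discussion & Takeaways

**Monotonicity is a stronger demand than learnability.** Three-state HMMs are learnable at nearly the parametric rate, yet they admit no monotone learner. Reversible HMMs of all sizes share a single monotone learner.

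**Existing gaps.** Our results concern accuracy and do not cover Hellinger distance. The predictor of Theorem 2 computes an expectation over exponentially many words, so it is not efficient. Theorem 3 leaves the case $H_*=\log L$ open. The two exponents in Theorem 4 differ by a factor of order $\log t$.

---

# Appendices

**Table of Contents**

- Appendix A: Additional Background
- Appendix B: The Small-State Obstruction (Theorem 1)
- Appendix C: Constructing Predictors (Theorems 2, 3 and 4(b))
- Appendix D: Lower Bound on the Dips (Theorem 4(a))

## A Additional Background

**Notations.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. Matrices act on functions by $(\mathbf Ag)(i)=\sum_ja_{ij}g(j)$. Set $\phi_o(i)=Lb_{io}-1$, so that $\sum_o\phi_o=0$. For a fixed word $o_{1:N}$,
$$L^NP(o_{1:N})=\mathbb E\prod_{t=1}^N\bigl(1+\phi_{o_t}(X_t)\bigr)=\sum_{S\subseteq[N]}\mathbb E\prod_{t\in S}\phi_{o_t}(X_t).\tag{2}$$

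**Derivation of (1).** By [3, Theorem 1], for $t\ge CM(M+L)$ there is an estimator of $P(O_{t+1}\mid O_{1:t})$ whose expected KL error is at most $CM(M+L)\log t/t$ on every stationary $M$-state HMM.

Extend the process to two-sided time, and put $H_t=H(O_{t+1}\mid O_{1:t})$. This sequence decreases to a limit $H_\infty$, and as in [10],
$$\sum_{s=0}^t(H_s-H_\infty)=I(O_{1:t+1};O_{\le0})\le H(X_0)\le\log M.$$
So the KL error relative to the law given the infinite past is larger by $H_t-H_\infty\le\log M/(t+1)$. Guessing the mode of the estimate loses at most its $\ell_1$ error in accuracy. Pinsker's and Jensen's inequalities now give (1). For smaller $t$, (1) is trivial once $C$ is large.

## B The Small-State Obstruction

### B.1 Preliminaries

Take $N\ge2$ larger than the windows of $f$ and $f'$, and set
$$\Phi(o_{1:N})=f'(o_N\mid o_{<N})-f(o_N\mid o_{<N}).$$
Then $|\Phi|\le1$, $\ \mathbb E_U[\Phi\mid O_{<N}]=0$, and $\mathbb E_P\Phi=\operatorname{Acc}(f',P)-\operatorname{Acc}(f,P)$.

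Let $Q=(\nu,\mathbf A',\mathbf B')$ be an $m$-state HMM with hidden chain $X'$. After deleting states, we may assume $\nu>0$. Put $\chi_o(x)=Lb'_{xo}-1$ and $d(S)=\max S-\min S$, and define
$$c_S=L^{-N}\sum_{o_{1:N}}\Phi(o_{1:N})\,\mathbb E\prod_{t\in S}\chi_{o_t}(X'_t),\qquad G(v,\lambda)=\sum_{|S|\ge2}c_S\,v^{|S|}\lambda^{d(S)-1}.$$
Since $c_\emptyset=0$, equation (2) gives
$$\mathbb E_Q\Phi=\sum_tc_{\{t\}}+G(1,1).\tag{3}$$
We will realize the polynomial $G$ as a two-sided derivative along HMMs that pass through $U$.

### B.2 The Construction

Fix $p\in(0,1)$. The states are the pairs $(x,\pm)$ with $x\in[m]$, and one further state $*$. Set $\mu(x,\pm)=(1-p)\nu_x/2$ and $\mu(*)=p$. A function $g$ on $[m]$, with mean $\nu(g)$, has three lifts:

| lift | value at $(x,\pm)$ | value at $*$ |
|---|---|---|
| $g^{\rm odd}$ | $\pm g(x)$ | $0$ |
| $g^{\rm ev}$ | $g(x)$ | $-(1-p)\nu(g)/p$ |
| $g^\circ$ | $g(x)-(1-p)\nu(g)$ | $-(1-p)\nu(g)$ |

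All three have $\mu$-mean zero, and
$$g_1^{\rm ev}g_2^{\rm odd}=(g_1g_2)^{\rm odd},\qquad\langle g_1^{\rm ev},g_2^\circ\rangle=(1-p)\,\nu(g_1g_2).\tag{4}$$

Every function on the $2m+1$ states is uniquely of the form $c+g_1^{\rm ev}+g_2^{\rm odd}$ with $c$ constant. For real parameters $\kappa,\lambda,\tau,v$, define transitions and emissions by
$$\mathbf A_\tau(c+g_1^{\rm ev}+g_2^{\rm odd})=c+y^{\rm odd}+\tau y^\circ,\quad\text{where }y=\mathbf A'(\kappa g_1+\lambda g_2),$$
$$\phi_o=v\chi_o^{\rm ev}.$$
Then $\mathbf A_\tau1=1$, $\ \mu\mathbf A_\tau=\mu$ and $\sum_o\phi_o=0$. At $\kappa=\lambda=0$, every row of $\mathbf A_\tau$ equals $\mu>0$. Hence all sufficiently small parameters define a stationary HMM, which we call $P_\tau$.

**Lemma 1.** *We have $P_0=U$ and $\frac{d}{d\tau}\mathbb E_{P_\tau}\Phi\big|_{\tau=0}=\kappa(1-p)G(v,\lambda)$.*

*Proof.* Consider the term of (2) indexed by $S=\{t_1<\dots<t_r\}$. If $r=1$, it vanishes for every $\tau$. If $r\ge2$, put $k_i=t_{i+1}-t_i$, and abbreviate $\phi_{o_{t_i}}$ and $\chi_{o_{t_i}}$ as $\phi_i$ and $\chi_i$. The term is
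$$\langle\phi_1,\ \mathbf A_\tau^{k_1}\phi_2\,\mathbf A_\tau^{k_2}\cdots\phi_{r-1}\mathbf A_\tau^{k_{r-1}}\phi_r\rangle,$$
where interior functions act by multiplication.

The range of $\mathbf A_0$ lies in the span of constants and odd lifts, which is orthogonal to $\phi_1$. So the term vanishes at $\tau=0$, which proves $P_0=U$. For the same reason, only the leftmost copy of $\mathbf A_\tau$ contributes to the derivative at $0$.

Evaluate that contribution from right to left. The first transition acts on an even lift and contributes $\kappa\mathbf A'$. By (4), each later transition acts on an odd lift and contributes $\lambda\mathbf A'$. The leftmost transition, which is differentiated, returns a $\circ$-lift. There are $d(S)$ transitions in all, so by (4) the derivative is
$$(1-p)\,\kappa\lambda^{d(S)-1}v^r\ \nu\bigl(\chi_1\mathbf A'^{k_1}\chi_2\cdots\mathbf A'^{k_{r-1}}\chi_r\bigr).$$
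The last factor equals $\mathbb E\prod_{t\in S}\chi_{o_t}(X'_t)$. Multiply by $L^{-N}\Phi(o_{1:N})$ and sum over words and over $S$. ∎

**The three-state case.** For $m=1$, put $\sigma=(1,-1,0)$ and $s=(p,p,p-1)$. The construction reads
$$a_{ij}=\mu_j\Bigl(1+\frac{(\sigma_i+\tau s_i)(\lambda\sigma_j+\kappa s_j)}{1-p}\Bigr),\qquad b_{io}=\frac{1+vs_i\chi_o/p}{L}.\tag{5}$$
The eigenvalues of $\mathbf A_\tau$ are $1$, $\lambda+\tau\kappa p$ and $0$. The parameters define an HMM whenever
$$p\le\tfrac14,\quad\kappa=\tfrac12,\quad0\le\lambda\le1-3p,\quad|\tau|\le1,\quad|v|\max_o|\chi_o|\le p.\tag{6}$$
Indeed, $|\sigma_i+\tau s_i|\le1+p$ and $|\lambda\sigma_j+\kappa s_j|\le1-2p$, and $(1+p)(1-2p)<1-p$.

### B.3 Proof of Theorem 1

• **Terms with $|S|\ge2$:** Fix a small $\kappa\ne0$. For $(v,\lambda)$ in an open set, the polynomial $\tau\mapsto\mathbb E_{P_\tau}\Phi$ is nonnegative near $0$ by hypothesis, and it vanishes at $0$. Its derivative there is therefore zero. By Lemma 1, $G$ vanishes on an open set, so $G\equiv0$.

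• **Singletons:** On the i.i.d. source with law $(1+v\,\nu(\chi_o))/L$, the mean of $\Phi$ is $v\sum_tc_{\{t\}}+O(v^2)$. It is nonnegative for small $v$ of either sign, so $\sum_tc_{\{t\}}=0$. Now (3) gives $\mathbb E_Q\Phi=0$.

• **The restricted classes:** The argument needs only an open set of $(v,\lambda)$, with $\tau$ near $0$.

- For (a), take $p=1/3$ and all other parameters small.
- For (b), use (6) with $p$ small and $\lambda\in(1-4p,1-3p)$. Then $a_{11},a_{22}=1-O(p)$ and $\mu_3=p$, so $H(\mathbf A)=O(p\log(1/p))$.
- For (c), use (6) with $p$ small and $\lambda$ in an open interval close to the prescribed value.

The i.i.d. sources in the singleton step belong to each class: keep such an $\mathbf A$ and make the rows of $\mathbf B$ equal. ∎

## C Constructing Predictors

We omit the source from $\operatorname{adv}$ when it is clear.

### C.1 An Almost Safe Update

**Lemma 2** (after [8]). *Let $f,h_1,\dots,h_J$ be rules of window $n$. Let $0<\eta\le1/2$ and $\delta=e^{-\eta^2n}/(\eta n)$. There are a rule $f'$ of window $2n$ and a function $\psi:[L]^{2n}\to[0,\infty)$ with $\mathbb E_U\psi=\delta$ such that, on every stationary source $P$,*
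$$\operatorname{adv}(f')-\operatorname{adv}(f)=\mathbb E_P\psi-\delta,\tag{7}$$
$$\operatorname{adv}(f')\ge\max_j\operatorname{adv}(h_j)-2\eta-\frac{1+\log J}{\eta n}.\tag{8}$$

*Proof.* In round $i\in[n]$ we predict $o_{n+i}$. Let $d_{j,i}\in[-1,1]$ be the probability that $h_j$ gives to this symbol, minus the probability that $f$ gives to it. Give $f$ weight $1$, and give $h_j$ weight
$$w_{j,i}=J^{-1}e^{-\eta^2n}\prod_{l<i}(1+\eta d_{j,l}).$$
Let $Z_i$ be the total weight, and predict with the weighted average. Its gain over $f$ is $d_i=\sum_jw_{j,i}d_{j,i}/Z_i$, and $Z_{i+1}=Z_i(1+\eta d_i)$. Therefore
$$\eta\sum_id_i\ge\log(Z_{n+1}/Z_1)\ge\log Z_{n+1}-e^{-\eta^2n}.$$
Since $Z_{n+1}\ge1$, the function $\psi=\delta+\frac1n\sum_id_i$ is nonnegative. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we also have
$$\log Z_{n+1}\ge\log w_{j,n+1}\ge\eta\sum_id_{j,i}-2\eta^2n-\log J.$$

The prediction in round $i$ is a rule of window $n+i-1$. Let $f'$ be the average of these $n$ rules. By stationarity, $\operatorname{adv}(f')-\operatorname{adv}(f)=\mathbb E_P\frac1n\sum_id_i$. This gives (7) and (8). Taking $P=U$ in (7) gives $\mathbb E_U\psi=\delta$. ∎

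### C.2 A Likelihood Inequality for Reversible HMMs

Let $f_{\rm copy}$ be the rule that repeats the second-to-last symbol. For a reversible HMM, put $D=\sum_o\|\mathbf A\phi_o\|^2$. Since $\mathbf A$ is self-adjoint and $\sum_o\phi_o=0$,
$$\operatorname{adv}(f_{\rm copy})=L^{-2}\sum_o\|1+\mathbf A\phi_o\|^2-1/L=D/L^2.\tag{9}$$

Let $\Lambda_P(o_{1:N})$ be the sum of the terms of (2) in which $S$ is a singleton or a pair of consecutive times. In terms of one- and two-symbol marginals,
$$\Lambda_P(o_{1:N})=\sum_{t=1}^{N-1}\bigl(L^2P(o_to_{t+1})-1\bigr)-\sum_{t=2}^{N-1}\bigl(LP(o_t)-1\bigr).\tag{10}$$
There are exponentially many remaining terms, but their sum has a lower bound that is polynomial in $N$.

**Lemma 3.** *For every reversible HMM, every $N\ge2$ and every word,*
$$L^NP(o_{1:N})\ge1+\Lambda_P(o_{1:N})-7L^3N^4D.$$

*Proof.* • **Removing informative states:** Let $\mathcal B=\{x:\max_o(\mathbf A\phi_o)(x)>1/N\}$. Markov's inequality gives $\mu(\mathcal B)\le N^2D$. Put
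$$V_t=(1+\phi_{o_t})\mathbf 1_{\mathcal B^c},\qquad y_t=V_t-1.$$
Inside expectations, these functions are evaluated at $X_t$. Since $0\le V_t\le1+\phi_{o_t}\le L$,
$$L^NP(o_{1:N})\ge\mathbb E\prod_tV_t=1+\sum_t\mathbb Ey_t+\sum_{s<t}\mathbb E\Bigl[y_s\prod_{s<r<t}V_r\ y_t\Bigr].$$
The equality groups the subsets of $[N]$ by their first and last elements.

• **Short terms:** The functions $y_t$ and $\phi_{o_t}$ agree off $\mathcal B$. So the singletons and the consecutive pairs sum to $\Lambda_P(o_{1:N})$, up to an error of at most
$$N(L+4L^2)\mu(\mathcal B)\le\tfrac98L^3N^4D.$$

• **Long terms:** Let $t\ge s+2$ and $Z=\prod_{s<r<t}V_r\ge0$. By the Markov property and reversibility, the corresponding term equals
$$\mathbb E\bigl[(\mathbf Ay_s)(X_{s+1})\ Z\ (\mathbf Ay_t)(X_{t-1})\bigr].\tag{11}$$
Off $\mathcal B$ we have $\mathbf AV_r\le1+1/N$, and on $\mathcal B$ the neighbouring factor of $Z$ vanishes. Integrating out the states from right to left therefore gives
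$$\mathbb E[Z\mid X_{s+1}]\le L(1+1/N)^N\le eL.$$
By reversibility, integrating from left to right gives $\mathbb E[Z\mid X_{t-1}]\le eL$. Cauchy–Schwarz with weight $Z$ then bounds the absolute value of (11) by $eL\|\mathbf Ay_s\|\|\mathbf Ay_t\|$. Since $\mathbf A$ is a contraction,
$$\|\mathbf Ay_t\|\le\sqrt D+L\sqrt{\mu(\mathcal B)}\le2LN\sqrt D.$$
There are at most $N^2/2$ long terms, so they total at most $2eL^3N^4D$ in absolute value. Finally, $2e+9/8<7$. ∎

### C.3 Proof of Theorem 2

Take $f'$, $\psi$ and $\delta$ from Lemma 2, and let $N=2n$. Multiply Lemma 3 by $\psi\ge0$ and average under $U$. By (7) and (9), every reversible HMM satisfies
$$\operatorname{adv}(f')-\operatorname{adv}(f)\ge\mathbb E_U[\psi\Lambda_P]-\xi'\operatorname{adv}(f_{\rm copy}),\qquad\xi'=7L^5N^4\delta.\tag{12}$$

• **Cancelling the linear term:** Define a function that does not depend on $P$:
$$\zeta(i,j)=\mathbb E_U\Bigl[\psi\cdot\Bigl(L^2\sum_{t=1}^{N-1}\mathbf 1\{O_t=i,O_{t+1}=j\}-L\sum_{t=2}^{N-1}\mathbf 1\{O_t=j\}\Bigr)\Bigr].$$
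Then $|\zeta|\le L^2N\delta$. By (10), $\mathbb E_U[\psi\Lambda_P]=\mathbb E_P\zeta(O_1,O_2)-\mathbb E_U\zeta(O_1,O_2)$. Put
$$\bar\zeta(i)=\frac1L\sum_j\zeta(i,j),\qquad z(i,j)=\zeta(i,j)-\bar\zeta(i)+\bar\zeta(j)-\mathbb E_U\zeta.$$
We have $\sum_jz(i,j)=0$ and $|z|\le4L^2N\delta$. By stationarity, $\mathbb E_Pz(O_1,O_2)=\mathbb E_U[\psi\Lambda_P]$.

Let $\xi''=4L^3N\delta$. Then $f_{\rm lin}(j\mid i)=1/L-z(i,j)/\xi''$ is a rule of window one, and $\xi''\operatorname{adv}(f_{\rm lin})=-\mathbb E_U[\psi\Lambda_P]$.

• **The corrected update:** Let $\xi=\xi'+\xi''$ and
$$f^+=\frac{f'+\xi'f_{\rm copy}+\xi''f_{\rm lin}}{1+\xi}.$$
On any source, the accuracies of $f^+$ and $f'$ differ by at most $\xi$. On every reversible HMM, (12) gives
$$(1+\xi)\operatorname{adv}(f^+)\ge\operatorname{adv}(f).\tag{13}$$

• **Finalizing the proof:** Set $f_7=u$. For $k\ge7$, let $f_{k+1}=f_k^+$, built with $n=2^k$, with $\eta=\sqrt{5\log n/n}\le1/2$, and with the experts $h^{(j)}_s$ for $1\le j\le n$ and $0\le s\le n$. Then $\delta\le n^{-5}$, so the value $\xi_k$ of $\xi$ at this stage is $O_L(2^{-k})$.

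Put $\theta_k=\prod_{i\ge k}(1+\xi_i)^{-1}=1-O_L(2^{-k})$. Let $F_t=u$ for $t<2^7$, and
$$F_t=\theta_kf_k+(1-\theta_k)u\qquad\text{for }2^k\le t<2^{k+1}.\tag{14}$$
Its advantage is $\theta_k\operatorname{adv}(f_k)$. Since $\theta_{k+1}=(1+\xi_k)\theta_k$, inequality (13) shows that $F$ is monotone on reversible HMMs.

For $k\ge8$, the rule $f_k$ was built with $n=2^{k-1}>t/4$, so (8) gives the accuracy bound. Increasing $C_L$ covers $t<2^8$. ∎

### C.4 Proof of Theorem 3

If $H_*>\log L$, the class contains all i.i.d. sources. It also contains class (b) of Theorem 1 with $\rho=H_*-\log L$. So Corollary 1 applies.

Now let $H_*<\log L$. The entropy rate of the observations is at most that of the joint process, which is $H(\mathbf A)+H(\mathbf B)$. Every distribution $q$ satisfies $\max_oq(o)\ge e^{-H(q)}$. By Jensen's inequality,
$$a^*:=\operatorname{Acc}^*(P)-1/L\ \ge\ \gamma:=e^{-H_*}-1/L>0.$$
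Using (1), choose $0=t_0<t_1<\cdots$ so that, for $k\ge1$, the rule $h^{(M)}_{t_k}$ has gap at most $\gamma2^{-k}$ on the class. For $t_k\le t<t_{k+1}$, set
$$F_t=(1-2^{-k})h^{(M)}_{t_k}+2^{-k}u.$$
Its advantage lies between $(1-2^{-k})^2a^*$ and $(1-2^{-k})a^*$. Since $(1-2^{-k-1})^2\ge1-2^{-k}$, the advantage is nondecreasing, and it tends to $a^*$. ∎

### C.5 Proof of Theorem 4(b)

At stage $k$, apply Lemma 2 with $n=2^k$ and $\eta=n^{-\beta}$. Use as experts the rules $h^{(M)}_n$ of (1) with $M\le n$. The resulting $\delta_k$ is at most $\exp(-n^{1-2\beta})$.

Choose $k_0$ so that $\eta\le1/2$ for $k\ge k_0$ and $\sum_{k\ge k_0}\sqrt{\delta_k}\le1$. Set
$$f_{k_0}=u,\qquad f_{k+1}=f_k',\qquad\theta_k=1-\sum_{i\ge k}\sqrt{\delta_i}.$$
Define $F$ by (14), with $F_t=u$ for $t<2^{k_0}$. Since $\beta<1/2$, (1) and (8) give the stated gap.

The accuracy can change only between $t=2^{k+1}-1$ and $t+1$. By (7), the change is
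$$\theta_{k+1}\operatorname{adv}(f_{k+1})-\theta_k\operatorname{adv}(f_k)\ \ge\ \sqrt{\delta_k}\operatorname{adv}(f_k)-\delta_k\ \ge\ -2\sqrt{\delta_k}.$$
As $n\ge t/2$, this proves the bound on the dips.

For an HMM $P\ne U$, we have $\operatorname{adv}(f_k)\to\operatorname{Acc}^*(P)-1/L>0$. So the middle expression is eventually positive. On $U$ the curve is flat. ∎

## D Lower Bound on the Dips

### D.1 A Stable Form of Theorem 1

Let $\chi=(1,-1,0,\dots,0)$. For $|v|\le1$, let $Q_v$ be the i.i.d. source with law $(1+v\chi_o)/L$. For any rule $f$, we can write $\operatorname{adv}(f,Q_v)=v\,\Gamma_f(v)$ with $\Gamma_f$ a polynomial. Put $\Psi_f=\Gamma_f-\Gamma_f(0)$.

**Lemma 4.** *For each $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. Let $N\ge2$, $\ 1/N\le r\le1$ and $\delta=N^{-C_\gamma(1+Nr^2)}$. Suppose that $f,f'$ have windows less than $N$, and that $\operatorname{Acc}(f',P)\ge\operatorname{Acc}(f,P)-\delta$ on all three-state HMMs. Then*
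$$|\Psi_{f'}(v)-\Psi_f(v)|\le\gamma|v|/r\qquad\text{for }|v|\le r.$$

*Proof.* Use Appendix B with $Q=Q_1$, $\ p=1/(12N^2)$ and the parameter range (6). Since $\mathbb E_{Q_v}\Phi=\sum_Sc_Sv^{|S|}$, we have
$$\Psi(v):=\Psi_{f'}(v)-\Psi_f(v)=G(v,1)/v.$$

• **Bounding the derivative in $\tau$:** Let $\varphi(\tau)=\mathbb E_{P_\tau}\Phi$. By (5), each $a_{ij}$ is affine in $\tau$, with $|\partial_\tau a_{ij}|\le\mu_j$. Differentiating the law of the hidden path twice therefore gives at most $N^2$ signed measures, each dominated by a probability measure. Hence $|\varphi''|\le N^2$ on $[-1,1]$.

We also have $\varphi(0)=0$ and $\varphi\ge-\delta$. Taylor's theorem at $\tau=\pm\sqrt\delta/N$ gives $|\varphi'(0)|\le\frac32N\sqrt\delta$. Since $\kappa(1-p)\ge3/8$, Lemma 1 yields
$$|G(v,\lambda)|\le4N\sqrt\delta\qquad\text{for }v\in[-p,p],\ \lambda\in[0,1-3p].$$

• **Extending to $\lambda=1$:** Fix such a $v$, and let $W=\max_{\lambda\in[0,1]}|G(v,\lambda)|$. The degree in $\lambda$ is at most $N$, so the Markov brothers' inequality gives $|\partial_\lambda G|\le2N^2W$ on $[0,1]$. Thus
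$$W\le4N\sqrt\delta+6pN^2W=4N\sqrt\delta+W/2.$$
So $W\le8N\sqrt\delta$, and
$$|\Psi(v)|\le192N^3\sqrt\delta\le N^{11}\sqrt\delta\qquad\text{for }v\in[p/2,p].\tag{15}$$

• **Growth in the complex plane:** Because $\mathbb E_U[\Phi\mid O_{<N}]=0$,
$$\Gamma_{f'}(v)-\Gamma_f(v)=\mathbb E_U\Bigl[\Phi\,\chi_{O_N}\prod_{t<N}(1+v\chi_{O_t})\Bigr].$$
For complex $v$, Cauchy–Schwarz bounds this by $(1+|v|^2)^{N/2}$. Therefore
$$|\Psi(v)|\le2e^{13Nr^2}\qquad\text{for }|v|\le5r.\tag{16}$$

• **Interpolation:** Put $v(z)=\frac{3p}4+\frac p8(z+1/z)$ and $R=16r/p$. Since $p\le r$, this map sends:

- the circle $|z|=1$ onto $[p/2,p]$;
- the circle $|z|=R$ onto an ellipse enclosing the disc $|v|\le r$;
- the circle $|z|=2R$ into the disc $|v|\le5r$.

Apply Hadamard's three-circles theorem to $\Psi(v(z))$, and then the maximum principle to $\Psi$. With (15) and (16), this gives
$$\max_{|v|\le r}|\Psi(v)|\le(N^{11}\sqrt\delta)^\omega\cdot2e^{13Nr^2},\qquad\omega=\frac{\log2}{\log(2R)}.$$
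As $2R\le384N^2\le N^{11}$, we have $\omega\ge1/(16\log N)$. For $C_\gamma\ge22$, the bound is therefore at most
$$2\exp\Bigl(\frac{11}{16}+13Nr^2-\frac{C_\gamma}{32}(1+Nr^2)\Bigr).$$
This is at most $\gamma$ when $C_\gamma$ is large enough. Since $\Psi(0)=0$, the Schwarz lemma completes the proof. ∎

### D.2 Proof of Theorem 4(a)

We may assume $K\ge1$. Write $\Gamma_n=\Gamma_{F_n}$ and $\Psi_n=\Psi_{F_n}$. Let $r_n=2LKn^{-\beta}$, and consider only $n$ large enough that $r_n\le1$.

• **What learning requires:** We have $\operatorname{Acc}^*(Q_v)=(1+|v|)/L$. The assumed rate gives $\operatorname{adv}(F_n,Q_{\pm r_n})\ge r_n/(2L)$. So $\Gamma_n(r_n)\ge1/(2L)$ and $\Gamma_n(-r_n)\le-1/(2L)$, and therefore
$$\Psi_n(r_n)-\Psi_n(-r_n)\ge1/L.\tag{17}$$

• **What small dips allow:** Set $\gamma=(2^\beta-1)/(4L)$ and $C=26L^2K^2C_\gamma+1$. Suppose that for all large $t$, every three-state HMM has $\operatorname{dip}_t<t^{-Ct^{1-2\beta}}$.

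Let $n$ be large and $N=2n+1$. Then $N\le n^2$ and $1+Nr_n^2\le13L^2K^2n^{1-2\beta}$. On any three-state HMM, the accuracy lost between contexts $n$ and $2n$ is thus at most
$$n^{1-Cn^{1-2\beta}}\le N^{-C_\gamma(1+Nr_n^2)}.$$
Lemma 4 gives $|\Psi_{2n}(v)-\Psi_n(v)|\le\gamma|v|/r_n$ for $|v|\le r_n$.

• **Finalizing the proof:** Fix a large $k_0$. Sum this bound over $n=2^{k_0},\dots,2^{j-1}$ at $v=\pm r_{2^j}$:
$$|\Psi_{2^j}(\pm r_{2^j})|\le|\Psi_{2^{k_0}}(\pm r_{2^j})|+\gamma\sum_{i\ge1}2^{-\beta i}=|\Psi_{2^{k_0}}(\pm r_{2^j})|+\frac1{4L}.$$
The first term on the right tends to $0$ as $j\to\infty$, because $\Psi_{2^{k_0}}$ is a fixed polynomial that vanishes at $0$. This contradicts (17). ∎
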